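# Screening and homogeneous influence in social networks with arbitrary trust

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the gossip model with stubborn agents of Acemoglu, Como, Fagnani and Ozdaglar. They proved that, in highly fluid networks, most agents have nearly the same stationary mean belief and, under full trust, nearly the same variance. We replace fluidity by a *screening index* $\chi$. The condition $\chi\to0$ is strictly weaker than high fluidity. We show that it makes the whole stationary law nearly the same for most agents, on directed networks and for arbitrary trust parameters. Conversely, if the median full-trust variance stays bounded away from zero, then $\chi\to0$ is necessary for the variances to be homogeneous under all trust levels, and their worst-case dispersion is of order exactly $\chi$.

On connected vertex-transitive graphs with equal influence weights, we determine the order of the number of adversarially placed stubborn agents needed to destroy homogeneity. On the $d$-dimensional torus it is $\log n$ for $d=2$ and $n^{1-2/d}$ for $d\ge3$, which disproves a conjecture of the same authors. Finally, under a mixing condition on the actual interaction rates, the beliefs of finitely many typical agents are asymptotically independent samples from the random histogram of beliefs.

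## 1. Introduction

People who occupy very different positions in a society are often affected in much the same way by its parties and media. When does an individual's position cease to matter for her opinions?

Acemoglu, Como, Fagnani and Ozdaglar [1] studied this question in a model where regular agents repeatedly move toward a neighbor's belief, by a fraction called the trust parameter, and stubborn agents never move. Their main result [1, Theorem 4] concerns *highly fluid* networks, in which a random walk mixes long before it finds a stubborn agent. There, most agents have almost equal stationary means. If all trust parameters equal one, they also have almost equal variances. This phenomenon is called *homogeneous influence*. The theorem gives only a sufficient condition, and it does not address variances under general trust or joint laws.

In this paper we strengthen its conclusion, weaken its hypothesis, and prove a converse. More specifically, we introduce an index $\chi$ that is small when no large group of agents is screened from another large group by the stubborn agents.

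First, we show that $\chi\to0$ implies homogeneity of the entire marginal law, whatever the trust parameters (Theorem 1). If the median full-trust variance is bounded away from zero, the condition is also necessary for homogeneity under all trust levels (Theorem 2). We then bound $\chi$ by mixing and relaxation times, without assuming reversibility and without the logarithmic factor of [1] (Theorem 3).

Second, for connected vertex-transitive graphs with equal influence weights, we find a spectral quantity $k_*$ such that every placement of at most $k\ge2$ stubborn agents has homogeneous influence if and only if $k=o(k_*)$ (Theorem 4). It was conjectured in [1, Section 6.2] that $o(n^{1-1/d})$ stubborn agents have homogeneous influence on the $d$-dimensional torus. This fails for every $d\ge2$.

Third, we turn to the joint law, which was left open in [1]. Under a mixing condition on the actual interaction rates, typical agents behave like independent samples from the current histogram of beliefs (Theorem 5). For reversible networks whose stubborn agents carry at most half of the stationary measure, it is enough that the screening index for this measure vanishes.

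The main observation is that the expectation of any convex function of a stationary belief is subharmonic in the agent. This avoids the coupled Markov chains of [1]. Convex functions are familiar Lyapunov functions for averaging dynamics; see Aldous and Lanoue [2]. We also adapt the truncation method for elliptic equations with measure data (Boccardo and Gallouët [3]), and the use of quadratic variations for voter densities (Chen, Choi and Cox [5]).

The closest later work is that of Como and Fagnani [7], who express mean beliefs on undirected networks through effective resistances, study polarization, and use the sufficient condition of [1]. Xing and Johansson [11] approximate mean beliefs on random graphs by those on the expected graph. Full trust gives the voter model. Its version with stubborn agents is studied in [9, 12], and its diffusion limits without them in [5, 6]. Thresholds at which many small boundary sets become visible are known for perforated domains (Rauch and Taylor [10]) and for Laplacian learning on random geometric graphs (Calder, Slepčev and Thorpe [4]). The torus thresholds below are analogous to these capacity thresholds.

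Section 2 recalls the model, and Section 3 proves two facts about its stationary law. Section 4 contains the results on marginal laws, followed by examples and proofs. Section 5 treats joint laws, and Section 6 concludes.

**Basic notation and terminology.** For a probability vector $\omega$ and a function $f$, we write $\omega(f)=\sum_v\omega_vf(v)$. The oscillation of $f$ is $\max f-\min f$. An $\omega$-median of $f$ is a number $m$ with $\omega(f\le m)\ge1/2$ and $\omega(f\ge m)\ge1/2$. The Wasserstein distance $W$ between two laws on $[0,1]$ is the $L^1$ distance between their distribution functions. Limits refer to sequences of networks.

## 2. Belief evolution model

A set $\mathcal V$ of $n\ge2$ agents is partitioned into regular agents $\mathcal A$ and stubborn agents $\mathcal S\neq\emptyset$. Each $s\in\mathcal S$ holds a constant belief $x_s$. After an affine change of scale, we assume $x_s\in[0,1]$. Each directed link $(a,v)$, with $a\in\mathcal A$ and $v\ne a$, carries an independent Poisson clock of rate $r_{av}>0$ and a trust parameter $\theta_{av}\in(0,1]$. When the clock rings, $X_a$ is replaced by
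$$(1-\theta_{av})X_a+\theta_{av}X_v .$$
*Full trust* means $\theta\equiv1$. The following is assumed throughout.

**Assumption 1.** From each regular agent there is a directed path to $\mathcal S$.

Let $Q$ be the rate matrix whose off-diagonal entries are $Q_{av}=\theta_{av}r_{av}$ on links and zero elsewhere. The associated chain $V(t)$ is absorbed in $\mathcal S$ at an almost surely finite time $T_{\mathcal S}$. Its jump probabilities
$$p_{av}=Q_{av}\Big/\sum_{w\ne a}Q_{aw},\qquad v\ne a,$$
are the *influence weights*. A function $f$ is *harmonic at* $a$ if $Qf(a)=0$, and *subharmonic* if $Qf\ge0$ on $\mathcal A$. Both notions depend only on $p$.

By [1, Theorem 1], the belief vector converges in law to a stationary vector $X\in[0,1]^{\mathcal V}$ whose law does not depend on the initial regular beliefs. By [1, Theorem 3], $h(v)=\mathbb E[X_v]$ is the unique function harmonic on $\mathcal A$ with $h(s)=x_s$ on $\mathcal S$. Let $\nu_v$ be the law of $X_v$, and put $\Gamma_{vw}=\operatorname{Cov}(X_v,X_w)$ and $\sigma^2(v)=\Gamma_{vv}$.

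The generator $\mathcal L$ of the belief process is bounded, and $\mathbb E[\mathcal LF(X)]=0$ for every bounded measurable $F$. Taking $F(x)=(x_v-h(v))(x_w-h(w))$ gives
$$(Q\Gamma)_{vw}+(Q\Gamma)_{wv}=0\quad(v\ne w),\qquad 2(Q\Gamma)_{aa}+\sum_v r_{av}\theta_{av}^2\,\mathbb E(X_v-X_a)^2=0. \tag{1}$$

**Example 1.** Take the complete graph on $n\ge4$ agents, two of them stubborn with beliefs $0$ and $1$. Put $(r,\theta)=(1,1)$ on links between regular agents, and $(r,\theta)=(2,1/2)$ on links to stubborn agents. By symmetry, the terms from regular neighbors cancel in $\mathbb E[\mathcal L\varphi(X_a)]=0$. Hence $X_a$ has the law of $(X_a+\beta)/2$, with $\beta$ an independent fair bit, so it is uniform on $[0,1]$. By (1), any two regular beliefs have correlation $1/3$.

Full trust with the same $Q$ would give Bernoulli beliefs. Thus, even on a complete graph, the common law depends on the trust parameters, and beliefs need not approach either consensus or independence.

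## 3. Convex functions of the stationary beliefs

**Lemma 1.** For every continuous convex $\varphi:[0,1]\to\mathbb R$, the function $f(v)=\mathbb E[\varphi(X_v)]$ is subharmonic. It is harmonic at each regular agent whose trust parameters all equal one.

*Proof.* Let $y_v(x)=\varphi(x_v)$. By convexity,
$$\mathcal Ly_a=\sum_vr_{av}\big[\varphi((1-\theta_{av})x_a+\theta_{av}x_v)-\varphi(x_a)\big]\le\sum_vr_{av}\theta_{av}(y_v-y_a).$$
Therefore
$$\mathcal Ly=Qy-R(x),\qquad R\ge0,\qquad Qf=\mathbb E[R(X)], \tag{2}$$
where the last identity follows from stationarity. The remainder $R$ vanishes at stubborn agents and at fully trusting agents. It vanishes everywhere if $\varphi$ is affine. ∎

The next lemma shows that agents with very low trust stop fluctuating, even if the others trust fully.

**Lemma 2.** Fix influence weights $p$ and a set $B\subseteq\mathcal V$. Let $r=p$, with $\theta_{av}=\vartheta$ for $a\in B$ and $\theta_{av}=1$ otherwise. Then $\sigma^2(b)\to0$ as $\vartheta\to0$, for every $b\in B$.

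*Proof.* Let $\Gamma$ be any limit point of the covariance matrices. It is positive semidefinite, and its stubborn rows vanish. Fix $b\in B\cap\mathcal A$. In the limit, the first identity in (1) says that $\Gamma_{\cdot b}$ is harmonic for $p$ on $\mathcal A\setminus B$. The second, divided by $\vartheta$, says that it is harmonic at $b$.

Suppose that $M=\max_{b\in B}\Gamma_{bb}>0$, and choose a maximizer $b$ at minimal graph distance to $\mathcal S$. By Cauchy–Schwarz, $\Gamma_{\cdot b}\le M$ on $B\cup\mathcal S$, hence everywhere by the maximum principle. Follow a shortest path from $b$ to $\mathcal S$. Harmonicity propagates the value $M$ along it up to the first vertex $b'\ne b$ in $B\cup\mathcal S$. Now $\Gamma_{b'b}=M$ forces $b'\in B$ and $\Gamma_{b'b'}=M$. Since $b'$ is closer to $\mathcal S$, this is a contradiction. ∎

## 4. Homogeneous influence in weakly screened social networks

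### 4.1. Screening and homogeneous influence

Fix a positive probability vector $\omega$ on $\mathcal V$. The main case is the uniform one. Define the *dispersion* of a function by
$$D(f)=\inf_m\ \sup_{\varepsilon>0}\ \varepsilon\,\omega(|f-m|\ge\varepsilon).$$
For $[0,1]$-valued functions, $D(f)\to0$ means exactly that $f$ is asymptotically constant outside a set of vanishing weight.

Call an irreducible stochastic matrix $P$ *admissible* if $P_{av}=\alpha_aQ_{av}$ for all $a\in\mathcal A$ and $v\ne a$, with some $\alpha_a>0$. Let $\pi$ be its invariant law and $\pi_*=\min_v\pi_v$. Let $\tau$ be its total variation mixing time at level $1/(2e)$, possibly infinite. The *fluidity* of [1] is
$$\Psi=\sup_P\frac{n\pi_*}{\tau\pi(\mathcal S)\log\big(e^2/(\tau\pi(\mathcal S))\big)}.$$
We take the supremum over $\tau\pi(\mathcal S)\le1$, the range in which the underlying estimate is informative. For uniform $\omega$, [1, Theorem 4] gives $D(h)\le1/\Psi$ and, under full trust, $D(\sigma^2)\le1/\Psi$.

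**Definition 1.** For $B\subseteq\mathcal V$, let $q_B(v)$ be the probability that $V(t)$, started at $v$, never visits $B$. The *screening index* is
$$\chi=\chi_\omega=\max_{\emptyset\ne B,C\subseteq\mathcal V}\ \omega(B)\,\omega(C)\min_{v\in C}q_B(v).$$

The index depends only on $p$ and $\omega$. Only disjoint pairs contribute, so $\chi\le1/4$. Taking $C\subseteq\mathcal S$ and $B=\mathcal V\setminus C$ shows that $\chi>0$ and $\chi\ge\omega(\mathcal S)\omega(\mathcal A)$.

**Theorem 1.** For arbitrary rates and trust parameters:

1. $D\big(v\mapsto\mathbb E[\varphi(X_v)]\big)\le4\chi$ for every continuous convex $\varphi:[0,1]\to[0,1]$. In particular, this holds for the mean and for every higher moment.
2. $D(\sigma^2)\le4\chi$.
3. With $\bar\nu=\sum_v\omega_v\nu_v$,
$$\sum_v\omega_vW(\nu_v,\bar\nu)\le8\sqrt{\chi\log(e/\chi)}.$$

For the converse, fix $p$ and the stubborn beliefs. Let $\mathcal N(p)$ be the family of networks with $r=p$ in which each regular agent has a single trust level, $\theta_{av}=\theta_a$. All of them have influence weights $p$. Let $g$ be the variance function under full trust, and let $g_*$ be an $\omega$-median of $g$. For stubborn beliefs in $\{0,1\}$, one has $g=h(1-h)$.

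**Theorem 2.** For all influence weights and stubborn beliefs,
$$\frac{g_*}{12}\,\chi\ \le\ \sup_{\mathcal N(p)}D(\sigma^2)\ \le\ 4\chi .$$

**Corollary 1.** If $g_*$ stays bounded away from zero, the following are equivalent:

- (a) $\chi\to0$.
- (b) $\sum_v\omega_vW(\nu_v,\bar\nu)\to0$, uniformly over all networks with influence weights $p$.
- (c) $D(\sigma^2)\to0$, uniformly over $\mathcal N(p)$.

Some assumption of this kind is unavoidable, since all beliefs coincide when the stubborn agents agree. Necessity concerns homogeneity under *all* trust levels. One particular choice may be homogeneous for other reasons, such as symmetry.

We next compare $\chi$ with the fluidity. For an admissible $P$, let $t_{\rm rel}$ be the least constant such that
$$\operatorname{Var}_\pi(f)\le\frac{t_{\rm rel}}2\sum_{v,w}\pi_vP_{vw}(f(v)-f(w))^2\qquad\text{for all }f.$$
For reversible $P$, this is the inverse spectral gap.

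**Theorem 3.** For every admissible $P$, reversible or not,
$$\chi\le\Big(\max_v\frac{\omega_v}{\pi_v}\Big)\min\big\{7\tau\pi(\mathcal S),\ 2t_{\rm rel}\,\pi(\mathcal S),\ 4\,\mathbb P_\pi(T\le t_{\rm rel})\big\},$$
where $T$ is the hitting time of $\mathcal S$ for the continuous-time chain with generator $P-I$.

For uniform $\omega$, this gives $\chi\le4/\Psi$, so Theorem 1 applies to every highly fluid network. It also bounds the dispersions in Theorem 1 by $28\,\tau\pi(\mathcal S)/(n\pi_*)$, with no logarithm. Our proof centers at a $\pi$-median, whereas [1] centers the means at $\pi(h)$. In highly fluid networks these differ by $o(1)$, by Lemma 4 below with $\omega=\pi$.

### 4.2. Examples of large-scale social networks

In this subsection $\omega$ is uniform, and the weights come from a connected simple undirected graph: $p_{av}=1/\deg(a)$ for each neighbor $v$ of $a$. Let $P$ be the simple random walk on this graph.

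**Example 2 (Expanders).** If the degrees and $t_{\rm rel}$ are bounded, Theorem 3 gives $\chi=O(|\mathcal S|/n)$. Hence $|\mathcal S|=o(n)$ suffices for homogeneity in law. The mixing time of the lazy walk would give only $|\mathcal S|=o(n/\log n)$.

For vertex-transitive graphs, the spectrum determines the threshold. Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ be the eigenvalues of $I-P$, and put
$$k_*=\sum_{i=2}^n\frac{\lambda_2}{\lambda_i}.$$

**Theorem 4.** Let the graph be connected and vertex-transitive.

1. For every stubborn set, $\chi\le22\,|\mathcal S|/k_*$.
2. For every integer $k\ge2$, there is a set of at most $k$ stubborn agents, with beliefs in $\{0,1\}$, for which $D(h)\ge10^{-6}\min\{1,k/k_*\}^2$.

Thus, if $k=o(k_*)$, all placements of at most $k$ stubborn agents give homogeneous laws. Otherwise, along a subsequence, some placement makes even the means inhomogeneous.

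**Example 3 (Tori).** On $\mathbb Z_m^d$, with $d$ fixed and $n=m^d$, the eigenvalues are
$$\frac1d\sum_{i=1}^d\Big(1-\cos\frac{2\pi l_i}m\Big)=\Theta(|l|^2/m^2),\qquad l\in\mathbb Z^d\cap(-m/2,m/2]^d.$$
So $k_*$ has the order of $\sum_{l\ne0}|l|^{-2}$, that is,
$$k_*=\Theta(1)\ \ (d=1),\qquad k_*=\Theta(\log n)\ \ (d=2),\qquad k_*=\Theta(n^{1-2/d})\ \ (d\ge3).$$
For every $d\ge2$ this is $o(n^{1-1/d})$, so the conjecture of [1] is false.

The case $d=2$ with two stubborn agents also shows that $\chi\to0$ is strictly weaker than high fluidity. Take two disjoint boxes of side proportional to $m$ that avoid $\mathcal S$. For any admissible matrix, walks started at their centers stay inside for $cm^2$ steps with probability at least $0.9$, where $c>0$ is absolute. Hence $\tau\ge cn$. Since $n\pi_*/\pi(\mathcal S)\le n$, the fluidity does not diverge, although $\chi=O(1/\log n)$.

### 4.3. Proof of Theorems 1 and 2

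It is convenient to work with
$$[f]=\sup_{y<z}\ (z-y)\,\omega(f\le y)\,\omega(f\ge z).$$

**Lemma 3.** If $m$ is an $\omega$-median of $f$, then $\varepsilon\,\omega(|f-m|\ge\varepsilon)\le4[f]$ for all $\varepsilon>0$. Conversely, suppose that for some $m$ both $\varepsilon\,\omega(f\ge m+\varepsilon)$ and $\varepsilon\,\omega(f\le m-\varepsilon)$ are at most $K$ for all $\varepsilon>0$. Then $[f]\le K$. In particular, $[f]\le D(f)\le4[f]$.

*Proof.* For the first claim, take $(y,z)=(m,m+\varepsilon)$ and $(y,z)=(m-\varepsilon,m)$. For the second, use $z-y\le(z-m)_++(m-y)_+$. This bounds the product defining $[f]$ by $K\omega(f\le y)+K\omega(f\ge z)\le K$. ∎

**Lemma 4.** If $f$ is subharmonic with oscillation at most one, then $[f]\le\chi$. Moreover, for an $\omega$-median $m$,
$$\omega(|f-m|)\le4\chi\log(e/\chi),\qquad \operatorname{Var}_\omega(f)\le8\chi. \tag{3}$$

*Proof.* Suppose that $B=\{f\le y\}$ and $C=\{f\ge z\}$ are nonempty. Stop the bounded submartingale $f(V(t))$ when the chain enters $B\cup\mathcal S$. Since $\max f\le y+1$, this gives $f(v)\le y+q_B(v)$. Thus $q_B\ge z-y$ on $C$, which proves $[f]\le\chi$.

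By Lemma 3, $\omega(|f-m|\ge\varepsilon)\le\min\{1,4\chi/\varepsilon\}$. Integrating over $(0,1]$ against $d\varepsilon$ and against $2\varepsilon\,d\varepsilon$ gives (3). ∎

*Proof of Theorem 1.* Part 1 follows from Lemmas 1, 3 and 4.

For part 2, write $\sigma^2=f_1-f_2$, where $f_1(v)=\mathbb E(X_v-\frac12)^2$ and $f_2=(h-\frac12)^2$. Both take values in $[0,\frac14]$. They are subharmonic, by Lemma 1 and by Jensen's inequality respectively. So $[f_i]\le\chi/4$. If $m_i$ is a median of $f_i$, then
$$\omega\big(|\sigma^2-(m_1-m_2)|\ge\varepsilon\big)\le\sum_{i=1}^2\omega(|f_i-m_i|\ge\varepsilon/2)\le4\chi/\varepsilon .$$

For part 3, put $\ell=\chi\log(e/\chi)$. Let $F_v$ be the distribution function of $X_v$, and let
$$U_v(c)=\int_{-\infty}^cF_v=\mathbb E(c-X_v)_+ .$$
Bars will denote $\omega$-averages over $v$. For each $c$, the function $v\mapsto U_v(c)$ is subharmonic with oscillation at most one. By (3), $\sum_v\omega_v|U_v(c)-\bar U(c)|\le8\ell$.

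For $y>0$, put $G_v(c)=(U_v(c+y)-U_v(c))/y$. Then $G_v\ge F_v$ and $\int_{\mathbb R}(G_v-F_v)=y/2$, and the same holds for the averages. Hence
$$\sum_v\omega_v\int_0^1|F_v-\bar F|\le y+\sum_v\omega_v\int_0^1|G_v-\bar G|\le y+\frac{16\ell}y .$$
Take $y=4\sqrt\ell$. ∎

*Proof of Theorem 2.* The upper bound is Theorem 1. Let $K$ be the supremum in the statement. By Lemma 3, $[\sigma^2]\le K$ throughout $\mathcal N(p)$, and in particular $[g]\le K$.

Let $B,C$ attain $\chi$. Put $q=\min_Cq_B$ and $\kappa=\omega(B)\omega(C)/4$, so that $q\kappa=\chi/4$. Let $y$ and $z$ be medians of $g$ under $\omega$ conditioned on $B$ and on $C$, respectively. The sets $\{g\le y\}$ and $\{g\ge y\}$ have weight at least $\omega(B)/2$. The sets $\{g\le z\}$ and $\{g\ge g_*\}$ have weight at least $\omega(C)/2$. From $[g]\le K$ and $q\le1$ we obtain
$$(y-z)\kappa\le K,\qquad q(g_*-y)\kappa\le K. \tag{4}$$

Now let $B'=\{v\in B:g(v)\le y\}$ and $C'=\{v\in C:g(v)\ge z\}$, so that $\omega(B')\omega(C')\ge\kappa$. Give trust $\vartheta$ to the regular agents of $B'$ and trust one to all others, and let $\sigma^2$ be the resulting variance function.

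The means do not depend on $\vartheta$, so $\sigma^2-g$ is a difference of second moments. By Lemma 1, it is harmonic on $\mathcal A\setminus B'$. It vanishes on $\mathcal S$ and is at least $-y$ on $B'$. From any $v\in C$, the chain visits $B'$ with probability at most $1-q$. Optional stopping therefore gives
$$\sigma^2\ge z-(1-q)y\qquad\text{on }C'.$$
On $B'$, Lemma 2 gives $\sigma^2\to0$ as $\vartheta\to0$. Since $[\sigma^2]\le K$ for every $\vartheta$,
$$\big(z-(1-q)y\big)\kappa\le K. \tag{5}$$
Adding the three inequalities in (4) and (5) yields $qg_*\kappa\le3K$, which is the claim. ∎

*Proof of Corollary 1.* Theorem 1 shows that (a) implies (b). The variance of a law on $[0,1]$ is Lipschitz with respect to $W$, so (b) implies (c) by Markov's inequality. Theorem 2 shows that (c) implies (a). ∎

### 4.4. Proof of Theorem 3

For a stochastic matrix $H$ preserving $\pi$, put
$$\mathcal E_H(u)=\frac12\sum_{v,w}\pi_vH_{vw}(u(v)-u(w))^2=\langle u,u-Hu\rangle_\pi .$$

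**Lemma 5.** Let $f$ be any function, let $y<z$, and let $u=\min\{\max\{f,y\},z\}$. Then
$$\mathcal E_H(u)\le(z-y)J,\qquad\text{where } J=\pi\big((f-Hf)_+\big).$$

*Proof.* Let $\psi(t)=\min\{\max\{t,y\},z\}-y$, and let $\Phi$ be a primitive of $\psi$. Since $0\le\psi'\le1$ almost everywhere, for all real $b,c$ we have
$$\Phi(c)-\Phi(b)-\psi(b)(c-b)=\int_b^c(\psi(t)-\psi(b))\,dt\ge\tfrac12(\psi(c)-\psi(b))^2 .$$
Put $b=f(v)$ and $c=f(w)$, and average with weights $\pi_vH_{vw}$. The $\Phi$ terms cancel by invariance. What remains is $\mathcal E_H(u)\le\pi\big(\psi(f)(f-Hf)\big)$, and $0\le\psi\le z-y$. ∎

*Proof of Theorem 3.* Fix $B$ and let $f=q_B$. This function takes values in $[0,1]$, is harmonic on $\mathcal A\setminus B$, and vanishes on $B$. Hence it is subharmonic. Also $\chi\le\max_B[q_B]$, so it suffices to bound $[f]$.

Let $U$ be the hitting time of $\mathcal S$ for the discrete-time chain $P$. Optional stopping gives $f(v)\le P^kf(v)+\mathbb P_v(U<k)$. Thus, for $H=P^k$,
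$$J\le\mathbb P_\pi(U<k)\le k\pi(\mathcal S).$$
In the same way, $J\le\mathbb P_\pi(T\le t)$ for $H=e^{t(P-I)}$.

Let $m$ be a $\pi$-median of $f$, and let $E$ be either $\{f\ge m+\varepsilon\}$ or $\{f\le m-\varepsilon\}$. Apply Lemma 5 with $(y,z)=(m,m+\varepsilon)$ or $(m-\varepsilon,m)$, respectively. Then $|u-m|=\varepsilon$ on $E$, while $u=m$ on a set $E'$ with $\pi(E')\ge1/2$. In particular, $\operatorname{Var}_\pi(u)\ge\varepsilon^2\pi(E)/2$. We make three choices of $H$.

- For $H=P^\tau$, every row gives $E'$ mass at least $(1-e^{-1})/2$. So $\mathcal E_H(u)\ge(1-e^{-1})\varepsilon^2\pi(E)/4$, and $\varepsilon\pi(E)\le7\tau\pi(\mathcal S)$.
- For $H=P$, the definition of $t_{\rm rel}$ gives $\varepsilon\pi(E)\le2t_{\rm rel}\,\pi(\mathcal S)$.
- For $H=e^{t_{\rm rel}(P-I)}$, put $u_t=e^{t(P-I)}u$. Then $\frac d{dt}\operatorname{Var}_\pi(u_t)=-2\mathcal E_P(u_t)\le-2\operatorname{Var}_\pi(u_t)/t_{\rm rel}$. So $\operatorname{Var}_\pi(Hu)\le e^{-2}\operatorname{Var}_\pi(u)$, and Cauchy–Schwarz gives $\mathcal E_H(u)\ge(1-e^{-1})\operatorname{Var}_\pi(u)$. Hence $\varepsilon\pi(E)\le4\,\mathbb P_\pi(T\le t_{\rm rel})$.

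Finally, $\omega(E)\le\pi(E)\max_v(\omega_v/\pi_v)$, and the second claim of Lemma 3 bounds $[f]$. ∎

### 4.5. Proof of Theorem 4

Here $\pi=\omega$ is uniform and $t_{\rm rel}=1/\lambda_2$. Inner products are taken in $L^2(\pi)$.

*Part 1.* Let $T_s$ be the hitting time of $s$ for the generator $P-I$, and let $G_z=((1+z)I-P)^{-1}$ for $z>0$. The strong Markov property gives $G_z(v,s)=\mathbb E_v[e^{-zT_s}]\,G_z(s,s)$. The $\pi$-average over $v$ of the left side is $1/(nz)$. By transitivity, $G_z(s,s)=n^{-1}\sum_i(z+\lambda_i)^{-1}$. With $z=\lambda_2$, we get
$$\mathbb P_\pi(T_s\le t_{\rm rel})\le e\,\mathbb E_\pi[e^{-\lambda_2T_s}]=e\Big(\sum_i\frac{\lambda_2}{\lambda_2+\lambda_i}\Big)^{-1}\le\frac{2e}{k_*}.$$
A union bound and Theorem 3 give $\chi\le8e|\mathcal S|/k_*\le22|\mathcal S|/k_*$.

*Part 2.* We first find an eigenfunction that is far from zero on two large sets. Let $u_1,\dots,u_N$ be a real orthonormal basis of the $\lambda_2$-eigenspace. The function $\sum_iu_i^2$ does not depend on the basis. It is therefore invariant under automorphisms, and so it equals $N$ everywhere.

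With independent fair signs, $u=N^{-1/2}\sum_i\pm u_i$ satisfies $\mathbb E[u(v)^4]\le3$ for each $v$. Hence some choice of signs gives
$$\pi(u)=0,\qquad\pi(u^2)=1,\qquad\pi(u^4)\le3.$$
Hölder's inequality gives $\pi(|u|)\ge3^{-1/2}$, so $\pi(u_+)=\pi(u_-)\ge1/4$. Put $E_\pm=\{\pm u\ge1/8\}$. Since $\pi(u_\pm)\le1/8+\pi(E_\pm)^{1/2}$, we have $\pi(E_\pm)\ge1/64$.

Next we place the stubborn agents. Let $j=\lfloor k/2\rfloor\ge k/3$. Sample $s_1^\pm,\dots,s_j^\pm$ independently and uniformly from $E_\pm$, and put
$$\phi=\frac nj\sum_{i=1}^j\big(\mathbf 1_{s_i^+}-\mathbf 1_{s_i^-}\big).$$
Its expectation $\bar\phi=\mathbf 1_{E_+}/\pi(E_+)-\mathbf 1_{E_-}/\pi(E_-)$ has squared norm at most $128$.

Let $G$ be the pseudoinverse of $I-P$. It is positive semidefinite, and transitivity gives $\langle n\mathbf 1_s,Gn\mathbf 1_s\rangle=\operatorname{tr}G=k_*/\lambda_2$. By independence,
$$\mathbb E\langle\phi,G\phi\rangle\le\langle\bar\phi,G\bar\phi\rangle+\frac{2k_*}{j\lambda_2}\le\frac{128+6k_*/k}{\lambda_2}.$$
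Fix a sample for which $\langle\phi,G\phi\rangle$ obeys this bound. Make the agents of $\mathcal S_+=\{s_i^+\}$ stubborn with belief $1$, and those of $\mathcal S_-=\{s_i^-\}$ stubborn with belief $0$.

Then $\langle\phi,h\rangle=1$ and $\pi(\phi)=0$, so Cauchy–Schwarz gives
$$\mathcal E_P(h)\ge\frac1{\langle\phi,G\phi\rangle}\ge\frac{\lambda_2}{128+6k_*/k}.$$
The function $(I-P)h$ has mean zero and vanishes on $\mathcal A$. It is nonnegative on $\mathcal S_+$ and nonpositive on $\mathcal S_-$. Its $\pi$-integrals over $\mathcal S_\pm$ equal $\pm\mathcal E_P(h)$. Since $\pm u\ge1/8$ on $\mathcal S_\pm$,
$$\lambda_2\langle u,h\rangle=\langle u,(I-P)h\rangle\ge\mathcal E_P(h)/4 .$$
Consequently $\operatorname{Var}_\pi(h)^{1/2}\ge\langle u,h\rangle\ge\min\{1,k/k_*\}/536$.

The infimum defining $D(h)$ may be restricted to $m\in[0,1]$. Integrating the tails then gives $\operatorname{Var}_\pi(h)\le2D(h)$. Since $2\cdot536^2<10^6$, the claim follows. ∎

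## 5. Joint law of the stationary beliefs

We now take into account the relative speeds of the agents, which the influence weights ignore. Let $\tilde Q$ be an irreducible rate matrix whose regular rows equal those of $Q$, and let $\pi$ be its invariant law. Define
$$\rho(t)=\sup_{y\in[0,1]^{\mathcal V}}\pi\big(|e^{t\tilde Q}y-\pi(y)|\big),\qquad\delta(t)=\mathbb P_\pi(T_{\mathcal S}\le t),\qquad\xi=\inf_{t\ge0}\big\{\rho(t)+4\sqrt{\delta(t)}\big\}.$$
The *histogram* of beliefs is the random probability measure $\mu$ that gives mass $\pi_v$ to the point $X_v$, for each $v$.

**Theorem 5.** Let the trust parameters be arbitrary.

1. For every convex $1$-Lipschitz $\varphi:[0,1]\to[0,1]$ and every $\beta\in[-1,1]^{\mathcal V}$,
$$\mathbb E\Big|\sum_v\pi_v\beta_v\big(\varphi(X_v)-\mu(\varphi)\big)\Big|\le2\xi .$$
2. For all positive integers $j_1,\dots,j_k$,
$$\sum_{v_1,\dots,v_k}\pi_{v_1}\cdots\pi_{v_k}\Big|\mathbb E\prod_iX_{v_i}^{j_i}-\mathbb E\prod_i\mu(x^{j_i})\Big|\le2\xi\sum_ij_i .$$
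3. Suppose that $\tilde Q$ is a positive multiple of $P-I$ for a stochastic matrix $P$ with mixing time $\tau$, and that $\gamma=\tau\pi(\mathcal S)\le1$. Then $\xi\le9\sqrt{\gamma\log(e/\gamma)}$.
4. If $\tilde Q$ is reversible and $\pi(\mathcal S)\le1/2$, then $\xi\le18\,\chi_\pi^{1/6}$.

Suppose that $\xi\to0$. Part 1, with $\beta$ an indicator, says that any prescribed group of nonvanishing weight has nearly the same histogram as the whole society, in a single snapshot. Since polynomials are dense, part 2 says that most $k$-tuples of beliefs, for fixed $k$, are close in law to $k$ independent samples from $\mu$.

In particular, most pairs of agents have nearly the same covariance, namely $\operatorname{Var}(\sum_v\pi_vX_v)$. Example 1 shows that it need not vanish. By part 4 and Theorem 4, these conclusions hold on vertex-transitive graphs whenever $Q$ is constant on links and $|\mathcal S|=o(k_*)$.

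*Proof of part 1.* Fix $t$, and write $\rho=\rho(t)$ and $\delta=\delta(t)$. The chains with generators $Q$ and $\tilde Q$ can be coupled to agree until $T_{\mathcal S}$. Hence
$$\pi\big(|e^{tQ}y-e^{t\tilde Q}y|\big)\le\delta,\qquad|\pi e^{tQ}y-\pi(y)|\le\delta,\qquad y\in[0,1]^{\mathcal V}. \tag{6}$$

Run the belief process in stationarity, and put $Y_v(u)=\varphi(X_v(u))$ and $f=\mathbb E[Y(0)]$. Define the row vector $\alpha_v=\pi_v(\beta_v-\pi(\beta))/2$. Its entries sum to zero and satisfy $|\alpha_v|\le\pi_v$. The quantity to be bounded equals $2\,\mathbb E|\alpha Y(t)|$.

For $0\le u\le t$, let $\alpha^u=\alpha e^{(t-u)Q}$ and $\pi^u=\pi e^{(t-u)Q}$, so that $|\alpha^u|\le\pi^u$ entrywise. By (2) and Dynkin's formula,
$$\alpha Y(t)=\alpha^0Y(0)-\int_0^t\alpha^uR(X(u))\,du+M(t), \tag{7}$$
where $M$ is a martingale started at zero.

By (6) and $\sum_v\alpha_v=0$, the first term has absolute value at most $\rho+\delta$. By (2) and (6), the expected absolute value of the second is at most
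$$\int_0^t\pi^uQf\,du=\pi e^{tQ}f-\pi(f)\le\delta .$$
Only one belief changes at each jump, and $\varphi$ is $1$-Lipschitz. Therefore
$$\mathbb E[M(t)^2]\le\int_0^t\sum_{a,v}(\pi^u_a)^2\,r_{av}\theta_{av}^2\,\mathbb E(X_v-X_a)^2\,du=:\Sigma .$$

To evaluate $\Sigma$, apply (7) with $\pi$ in place of $\alpha$ and with $\varphi(x)=x$. Then $R=0$, and the martingale has second moment exactly $\Sigma$. It is orthogonal to every function of $X(0)$. So stationarity and (6) give
$$\Sigma=\mathbb E(\pi X)^2-\mathbb E(\pi e^{tQ}X)^2\le2\delta .$$
Altogether, $\mathbb E|\alpha Y(t)|\le\rho+2\delta+\sqrt{2\delta}\le\rho+4\sqrt\delta$. Take the infimum over $t$.

*Proof of part 2.* Replace the factors $X_{v_i}^{j_i}$ by $\mu(x^{j_i})$ one at a time. The $i$-th replacement changes the expectation by
$$\mathbb E\big[Z\,(X_{v_i}^{j_i}-\mu(x^{j_i}))\big],$$
where $|Z|\le1$ and $Z$ does not involve the index $v_i$. Fix the other indices, and let $\beta_{v_i}$ be the sign of this expectation. Part 1, with $\varphi(x)=x^{j_i}/j_i$, bounds the $\pi$-average over $v_i$ of its absolute value by $2j_i\xi$. Sum over $i$.

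*Proof of part 3.* Rescaling time does not change $\xi$, so assume $\tilde Q=P-I$. After $k$ steps, the total variation distance of the chain $P$ from $\pi$ is at most $e^{-\lfloor k/\tau\rfloor}$ [8, Chapter 4]. Averaging over a Poisson number of steps, and using $\tau\ge1$, gives
$$\rho(t)\le e\cdot\exp\big(-t(1-e^{-1/\tau})\big)\le e^{1-t/(2\tau)},\qquad\delta(t)\le(1+t)\pi(\mathcal S).$$
For $t=2\tau\log(1/\gamma)$, these bounds are at most $e\gamma$ and $2\gamma\log(e/\gamma)$. The claim follows because $e+4\sqrt2<9$.

*Proof of part 4.* Write $\chi=\chi_\pi$ and $\eta=\chi^{1/3}$. Since $\pi(\mathcal S)\pi(\mathcal A)\le\chi\le1/4$, we have $\pi(\mathcal S)\le2\chi<\eta<1$.

Let $\zeta(v)=\mathbb E_v[e^{-zT_{\mathcal S}}]$. As $z$ runs over $(0,\infty)$, $\pi(\zeta)$ decreases continuously from $1$ to $\pi(\mathcal S)$. Choose $z$ with $\pi(\zeta)=\eta$. Then $\delta(1/z)\le e\eta$. Moreover $Q\zeta=z\zeta$ on $\mathcal A$, so $\zeta$ is subharmonic.

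Given $y\in[0,1]^{\mathcal V}$, let $u=z(zI-\tilde Q)^{-1}y$. Then $0\le u\le1$, and $Qu=z(u-y)\ge-z$ on $\mathcal A$. We claim that
$$F=\max\{u+2\zeta/\eta,\ 2\}$$
is subharmonic. If $F(a)=2$, then $a$ minimizes $F$, so $QF(a)\ge0$. If $F(a)>2$, then $2\zeta(a)/\eta>1$, so $QF(a)\ge-z+2z\zeta(a)/\eta\ge0$.

The oscillation of $F$ is at most $2/\eta$, and $|F-(u+2)|\le2|\zeta-\eta|/\eta$. Applying (3) to $F$ and to $\zeta$ gives
$$\operatorname{Var}_\pi(u)^{1/2}\le4\sqrt{8\chi}/\eta .$$
Since $e^{-\lambda/z}\le z/(z+\lambda)$ for $\lambda\ge0$, reversibility and the spectral theorem give $\operatorname{Var}_\pi(e^{\tilde Q/z}y)\le\operatorname{Var}_\pi(u)$. Hence $\rho(1/z)\le4\sqrt{8\chi}/\eta$, and
$$\xi\le(4\sqrt8+4\sqrt e)\,\chi^{1/6}\le18\,\chi^{1/6}.\qquad∎$$

## 6. Conclusion

If the stubborn agents do not screen any large group from another, most agents have nearly the same stationary law, whatever their trust parameters. When the median full-trust variance is bounded away from zero, this condition characterizes homogeneity under all trust levels. On vertex-transitive graphs with equal weights, it yields the exact order of the number of stubborn agents needed to destroy homogeneity. Under a mixing condition on the actual rates, the joint law of typical agents reduces to the law of the histogram.

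We have not identified the law of the histogram for general trust parameters. Nor do we claim that the exponents in the Wasserstein bound or in Theorem 5 are optimal.

## References

1. D. Acemoglu, G. Como, F. Fagnani, A. Ozdaglar, Opinion fluctuations and disagreement in social networks, *Math. Oper. Res.* 38 (2013), 1–27. arXiv:1009.2653.
2. D. Aldous, D. Lanoue, A lecture on the averaging process, *Probab. Surv.* 9 (2012), 90–102.
3. L. Boccardo, T. Gallouët, Non-linear elliptic and parabolic equations involving measure data, *J. Funct. Anal.* 87 (1989), 149–169.
4. J. Calder, D. Slepčev, M. Thorpe, Rates of convergence for Laplacian semi-supervised learning with low labeling rates, arXiv:2006.02765.
5. Y.-T. Chen, J. Choi, J. T. Cox, On the convergence of densities of finite voter models to the Wright–Fisher diffusion, arXiv:1311.5786.
6. Y.-T. Chen, J. T. Cox, Weak atomic convergence of finite voter models toward Fleming–Viot processes, arXiv:1608.05736.
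7. G. Como, F. Fagnani, From local averaging to emergent global behaviors: the fundamental role of network interconnections, *Systems Control Lett.* 95 (2016), 70–76.
8. D. A. Levin, Y. Peres, E. L. Wilmer, *Markov Chains and Mixing Times*, American Mathematical Society, 2009.
9. M. Mobilia, A. Petersen, S. Redner, On the role of zealotry in the voter model, *J. Stat. Mech.* (2007), P08029.
10. J. Rauch, M. Taylor, Potential and scattering theory on wildly perturbed domains, *J. Funct. Anal.* 18 (1975), 27–59.
11. Y. Xing, K. H. Johansson, Concentration in gossip opinion dynamics over random graphs, arXiv:2301.05352.
12. E. Yildiz, A. Ozdaglar, D. Acemoglu, A. Saberi, A. Scaglione, Binary opinion dynamics with stubborn agents, *ACM Trans. Econ. Comput.* 1(4) (2013).
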